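# Multiclass Calibration and Consistent Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance from a predictor to the nearest calibrated predictor depends on the features, whereas a calibration measure sees only predictions and labels. Predictions and labels confine this distance between a *lower* and an *upper* distance. For binary labels, lower distance $\epsilon$ implies upper distance $O(\sqrt\epsilon)$, so consistent calibration measures exist (Błasiok, Gopalan, Hu, and Nakkiran, 2023). We settle the corresponding problem for $k$ classes. For every fixed $q\in[1,\infty]$, the worst-case upper distance in $\ell_q$ is
$$\Theta\Big(\sqrt\epsilon\cdot\min\{k,1/\epsilon\}^{\max\{0,\,1/q-1/2\}}\Big).$$
In total variation, therefore, no calibration measure is consistent uniformly in $k$, even with infinitely many samples. For $q>1$ such a measure exists, and the optimal approximation degree is $\max\{2,q/(q-1)\}$. We also characterize the symmetric norms that admit one. The upper bounds adapt the noise-based post-processing of Hartline, Wu, and Yang (2025), with noise fitted to the predictor.

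## 1 Introduction

A multiclass predictor is calibrated if the label, conditioned on the predicted distribution, follows that distribution. For example, among the days with a forecast of 50% sun, 30% rain and 20% snow, the three kinds of weather should occur in those proportions.

Błasiok, Gopalan, Hu, and Nakkiran (2023) proposed a ground truth for miscalibration: the distance to the nearest calibrated predictor on the same features. An auditor usually sees only predictions and labels. A measure computed from these is *consistent* if it is polynomially related to the ground truth. For binary labels, consistent measures exist, and the best possible relation is quadratic.

With many classes, predictions and labels can leave the ground truth almost undetermined. Group $k$ classes into pairs. The predictor in Table 1 picks one class from each pair by a fair coin and predicts the uniform distribution on its picks. The label is uniform and independent of the coins.

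| Class | Predicted probability | Conditional frequency |
|---|---|---|
| picked | $2/k$ | $1/k$ |
| not picked | $0$ | $1/k$ |

*Table 1: A predictor that is independent of the label.*

If the features are just the coins, the only calibrated predictor is the uniform one, at $\ell_1$ distance $1$. Now suppose that the features also reveal the label. A second predictor can copy every pick, except that it picks the label from the label's own pair. The label is then uniform among the picks, so this predictor is calibrated. Its expected distance from the first is $2/k$. The auditor sees the same distribution in both cases.

This leads to the question of the paper. How well do predictions and labels determine the multiclass distance to calibration, and for which norms is the answer independent of the number of classes?

We give matching upper and lower bounds for every $\ell_q$ norm. Suppose the observed distribution is compatible with distance at most $\epsilon$. Table 2 shows how large the distance can actually be. The binary argument extends to a bound of $O(\sqrt{k\epsilon})$ in each norm. We show that this bound is tight in $\ell_1$ and replace it with the tight bound for every $q>1$.

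| Norm | Largest possible distance | Optimal degree, uniformly in $k$ |
|---|---|---|
| $q=1$ | $\Theta(\min\{\sqrt{k\epsilon},1\})$ | no consistent measure |
| $1<q<2$ | $\Theta(\min\{k^{1/q-1/2}\sqrt\epsilon,\ \epsilon^{1-1/q}\})$ | $q/(q-1)$ |
| $2\le q\le\infty$ | $\Theta_q(\sqrt\epsilon)$ | $2$ |

*Table 2: Summary of results.*

Our starting point is an idea of Hartline, Wu, and Yang (2025). They add the same noise to a predictor and to a nearby calibrated predictor. The noise makes the two hard to distinguish, so the first inherits approximate calibration from the second. In $k$ dimensions, this analysis loses a power of $k$. We avoid the loss by asking the noise only to make the bias cancel, and by fitting it to the predictor. For finite $q$, the noise is a random walk along the coupling between the two predictors. For $q=\infty$, it perturbs a best response to a calibration test. Both constructions end in a deterministic, exactly calibrated post-processing.

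### 1.1 Related Work

**Distance to Calibration.** The closest work is Błasiok et al. (2023). They define the three distances studied here and prove the tight quadratic relation for binary labels, using randomly shifted bins. Gopalan, Stavropoulos, Talwar, and Tankala (2026) show that estimating the binary upper distance beyond this relation is statistically hard. Qiao (2026) studies the computational and statistical hardness of the binary distance, and Wang and Yang (2026) study integrality gaps in calibration distance. We know of no earlier tight relation for a growing number of classes.

**Multiclass Calibration.** Gopalan, Hu, and Rothblum (2024) show that testing the distance to full multiclass calibration takes exponentially many samples in $k$, and they develop weaker notions that can be audited efficiently. Our obstruction remains when the distribution of predictions and labels is known exactly.

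**Noise and Rounding.** Błasiok and Nakkiran (2024) and Hartline et al. (2025) bound the expected calibration error of noisy binary predictions. The latter analysis is modeled on Follow-the-Perturbed-Leader (Kalai and Vempala, 2005), as is our Lemma 4.3. Balancing the displacement of a reversible chain against its smoothing effect comes from Ball's (1992) work on Lipschitz extension. We use the Markov type theorem of Naor, Peres, Schramm, and Sheffield (2006) and the theory of random spanning forests (Wilson, 1996; Avena and Gaudillière, 2018). The forest averaging identity (5) appears in Pilavcı, Amblard, Barthelmé, and Tremblay (2021). Section 4 adapts the moat growing of Goemans and Williamson (1995) and the rounding of Beck and Fiala (1981).

## 2 Preliminaries

**Mathematical Notations.** Let $\Delta_k\subset\mathbb R^k$ be the probability simplex, with $k\ge2$. A label $Y$ is a random standard basis vector. A predictor $P$ is a random element of $\Delta_k$, jointly distributed with $Y$. It is *calibrated* if $\mathbf E[Y\mid P]=P$. For any random variable $Z$, the predictor $\mathbf E[Y\mid Z]$ is calibrated. We read $q/(q-1)$ as $1$ when $q=\infty$.

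### 2.1 Distances to Calibration

An *instance* consists of features $X$, a label $Y$, and a predictor $P=f(X)$.

**Definition 2.1 (Three Distances).** Each of the following is the infimum of $\mathbf E\|P-B\|_q$ over a family of calibrated predictors $B$.

- For $\mathrm{Lower}_q$, the predictor $B$ may be coupled with $(P,Y)$ arbitrarily.
- For $\mathrm{True}_q$, it must be a deterministic function of $X$.
- For $\mathrm{Upper}_q$, it must be a deterministic function of $P$.

Thus $\mathrm{Lower}_q\le\mathrm{True}_q\le\mathrm{Upper}_q\le2$. The lower and upper distances depend only on the law of $(P,Y)$.

**Definition 2.2 (Consistent Measure).** A calibration measure $m$ assigns a nonnegative number to every law of $(P,Y)$, for every $k$. It is *uniformly consistent with degree $s/s'$* if there are constants $C_1,C_2,s,s'>0$, independent of $k$, such that every instance satisfies
$$C_1\,\mathrm{True}_q^{\,s}\le m\le C_2\,\mathrm{True}_q^{\,s'}.$$

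### 2.2 Post-Processing by Binning

To bound $\mathrm{Upper}_q$ given $\mathrm{Lower}_q\le\epsilon$, we may assume that there is a calibrated $B$ with $\mathbf E\|P-B\|_q\le\epsilon$, and that $P$ and $B$ have finite supports (Appendix A). Let $V$ be the union of these supports. Define the residual and the bias of a set $A\subseteq V$ by
$$R=Y-B,\qquad \nu(A)=\mathbf E\big[R\,\mathbb I[P\in A]\big].$$
We have $\|R\|_1\le2$ and $\|R\|_2\le\sqrt2$. Since $\mathbf E[R\mid B]=0$, every $w:V\to\mathbb R^k$ satisfies
$$\sum_{x\in V}\langle w(x),\nu(x)\rangle=\mathbf E\langle w(P)-w(B),R\rangle. \tag{1}$$
For the same reason,
$$\|\nu(A)\|_1\le2\,\mathrm{cut}(A),\qquad \mathrm{cut}(A):=\Pr[\text{exactly one of }P,B\text{ lies in }A]. \tag{2}$$

A *binning* is a map $\pi:V\to V$. Its bins are the sets $\pi^{-1}(t)$.

**Lemma 2.3.** For every binning $\pi$,
$$\mathrm{Upper}_q\le2\,\mathbf E\|P-\pi(P)\|_q+\sum_{t\in V}\|\nu(\pi^{-1}(t))\|_q+\epsilon.$$

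For comparison with our results, bin by a randomly shifted grid of side $\sigma$. A prediction moves by at most $k^{1/q}\sigma$. The grid separates $P$ from $B$ with probability at most $k^{1-1/q}\epsilon/\sigma$. Lemma 2.3 and (2) then give the baseline $O(\sqrt{k\epsilon})$.

## 3 Perturbed Binning for Finite $q$

Fix $2\le q<\infty$. We perturb a prediction by a random walk that crosses each coupled pair $(P,B)$ at a rate inversely proportional to its length. Short pairs are mixed thoroughly, and long pairs are rarely crossed. A random spanning forest couples the walks from all starting points, which turns the noise into a binning.

- **Input:** the law of $(P,B)$ and a parameter $\lambda>0$.
- Give $x\in V$ the mass $\mu(x)=\frac12(\Pr[P=x]+\Pr[B=x])$.
- Give each pair $x\ne x'$ the conductance $c(x,x')=\lambda\Pr[\{P,B\}=\{x,x'\}]/\|x-x'\|_q$.
- Draw a spanning forest of $V$, with one root per tree, with probability proportional to $\prod_{\text{edges }e}c(e)\prod_{\text{roots }t}\mu(t)$.
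- **Output:** the binning $\pi$ that sends each point to its root.

**Theorem 3.1.** Let $2\le q<\infty$ and $\epsilon\in(0,1]$. For every $k$, if $\mathrm{Lower}_q\le\epsilon$, then
$$\mathrm{Upper}_q\le11(q-1)^{1/4}\sqrt\epsilon.$$

The theorem follows from two lemmas, in which expectations include the random forest. The first bounds the bias by an electrical energy. Unlike (2), this accounts for cancellation among the pairs that leave a bin.

**Lemma 3.2.** $\displaystyle\mathbf E\sum_t\|\nu(\pi^{-1}(t))\|_2\le\sqrt{2\epsilon/\lambda}$.

The second bounds the movement of the predictions, using the diffusive behavior of reversible walks in $\ell_q$.

**Lemma 3.3.** $\mathbf E\|P-\pi(P)\|_q\le8\sqrt{(q-1)\lambda\epsilon}$.

Interpolation extends the guarantee below $q=2$.

**Corollary 3.4.** Let $1\le q\le2$ and $\epsilon\in(0,1]$. If $\mathrm{Lower}_q\le\epsilon$, then
$$\mathrm{Upper}_q\le11\sqrt\epsilon\,\min\{k,1/\epsilon\}^{1/q-1/2}.$$

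Theorem 3.5 shows that the dependence on both $k$ and $\epsilon$ is optimal.

**Theorem 3.5 (Lower Bound for Every Measure).** For all $q\in[1,\infty]$, $k\ge2$ and $\epsilon\in(0,1]$, there are two finite instances with the same law of $(P,Y)$. The first has $\mathrm{True}_q\le\epsilon$, and the second has
$$\mathrm{True}_q\ge\tfrac14\sqrt\epsilon\,\min\{k,1/\epsilon\}^{\max\{0,\,1/q-1/2\}}.$$

The construction scales the example in Table 1. A reference predictor that sees the label needs to correct only one pair of coordinates. A post-processing cannot tell which pair that is, and has to correct all of them.

## 4 Perturbed Binning for the Maximum Norm

The bound in Lemma 3.3 deteriorates as $q\to\infty$, so the maximum norm needs different noise. In this section, write $d(x,x')=\|x-x'\|_\infty$ and $\mathrm{Ball}(x,r)=\{x'\in V:d(x,x')\le r\}$. Define
$$\mathrm{cost}(A)=\mathbf E\big[d(P,B)\,(\mathbb I[P\in A]+\mathbb I[B\in A])\big].$$
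This set function is additive, and $\mathrm{cost}(V)\le2\epsilon$.

- **Input:** the law of $(P,B,Y)$ and a scale $\sigma>0$.
- Merge nearby predictions into cells whose cuts are small relative to the surrounding cost.
- Assign each cell fractionally to nearby cells so that the biases nearly cancel.
- Group the destinations around centers and round the assignment.
- **Output:** the resulting binning $\pi$.

**Theorem 4.1.** Let $\epsilon\in(0,1]$. For every $k$, if $\mathrm{Lower}_\infty\le\epsilon$, then $\mathrm{Upper}_\infty\le65\sqrt\epsilon$.

Each step has its own lemma. The first ensures that no single cell carries too much bias to be rounded later.

**Lemma 4.2.** There are a partition $\mathcal D$ of $V$ and a pseudometric $\bar d$ on $\mathcal D$ such that, for all $x\in D\in\mathcal D$ and $x'\in D'\in\mathcal D$:

- (a) $\bar d(D,D')\le d(x,x')$;
- (b) if $\bar d(D,D')\le\sigma/2$, then $d(x,x')\le\sigma$;
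- (c) $\mathrm{cut}(D)\le\frac8\sigma\,\mathrm{cost}(\mathrm{Ball}(x,2\sigma))$.

Noise enters in the second step. By the minimax theorem, it has to defeat only one calibration test at a time. A perturbed best response makes the expected value of that test Lipschitz in the prediction, and then (1) applies.

**Lemma 4.3.** There is a stochastic matrix $\kappa$ on $\mathcal D$, supported on pairs with $\bar d(D,T)\le\sigma/2$, such that
$$\sum_{T\in\mathcal D}\Big\|\sum_{D\in\mathcal D}\kappa(D,T)\,\nu(D)\Big\|_\infty\le\frac{8\epsilon}\sigma.$$

**Lemma 4.4.** There is a binning $\pi$ with $d(x,\pi(x))\le7\sigma$ for all $x$ and $\sum_t\|\nu(\pi^{-1}(t))\|_\infty\le72\epsilon/\sigma$.

Taking $\sigma=2\sqrt\epsilon$ in Lemma 4.4 and applying Lemma 2.3 gives $\mathrm{Upper}_\infty\le28\sqrt\epsilon+36\sqrt\epsilon+\epsilon$. This proves Theorem 4.1.

Together, our bounds determine the best consistent measure in each norm.

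**Corollary 4.5.** No calibration measure is uniformly consistent in $\ell_1$. For $1<q\le\infty$, the smallest degree of a uniformly consistent measure is $\max\{2,q/(q-1)\}$, and $\mathrm{Lower}_q$ attains it.

Theorem 4.1 also decides the existence question for every *symmetric norm*. By this we mean a norm on finitely supported sequences that is invariant under permutations and sign changes, normalized so that basis vectors have norm $1$.

**Corollary 4.6.** Fix a symmetric norm, and let $\varphi(n)$ be the norm of the uniform distribution on $n$ points. A uniformly consistent measure exists for this norm if and only if $\varphi(n)=O(n^{-\gamma})$ for some $\gamma>0$.

## 5 Discussion

The lower bound also matters for decisions. In the construction of Appendix B.5, let a decision maker choose one class from each pair and earn $1$ if the label is among her choices. Following the nearby calibrated predictor earns $(1+\rho)/2$, while following any post-processing of $P$ earns $1/2$. For binary labels, Hartline et al. (2025) guarantee decision loss $O(\sqrt\epsilon)$ against all $\epsilon$-close calibrated predictors. With $k$ classes and $\ell_1$ distance, that guarantee must therefore degrade to $\Omega(\min\{\sqrt{k\epsilon},1\})$.

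Our results concern what the law of $(P,Y)$ determines. They do not give sample-efficient estimators, and our noise depends on that law. The optimal rates for noise chosen without this knowledge are a separate question. We also do not know whether the factor $(q-1)^{1/4}$ in Theorem 3.1 can be replaced by an absolute constant.

## A Missing Proofs in Section 2

### A.1 Reduction to Finite Supports

Suppose $\mathrm{Lower}_q\le\epsilon$ and fix $\eta>0$. Choose a calibrated $B$ with $\mathbf E\|P-B\|_q\le\epsilon+\eta$. Partition $\Delta_k$ into finitely many measurable sets of diameter at most $\eta$.

Let $P'$ be a fixed representative of the set containing $P$. Let $Z$ be the set containing $B$, and put $B'=\mathbf E[Y\mid Z]=\mathbf E[B\mid Z]$. Then $B'$ is calibrated and $\|B'-B\|_q\le\eta$. Hence $\mathbf E\|P'-B'\|_q\le\epsilon+3\eta$.

Every function of $P'$ is a function of $P$, so the upper distance of $P$ exceeds that of $P'$ by at most $\eta$. Our finite-support bounds have the form $C\sqrt\epsilon+\epsilon$ and hold for all $\epsilon>0$. Letting $\eta\to0$ transfers them to $P$.

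### A.2 Proof of Lemma 2.3

Let $Z=\pi(P)$. The predictor $W=\mathbf E[Y\mid Z]$ is a calibrated function of $P$, and
$$P-W=(P-Z)+\mathbf E[Z-P\mid Z]+\mathbf E[P-B\mid Z]-\mathbf E[R\mid Z].$$
By Jensen's inequality, the first two terms each have expected norm at most $\mathbf E\|P-Z\|_q$, and the third has expected norm at most $\epsilon$. The last has expected norm $\sum_t\|\nu(\pi^{-1}(t))\|_q$. ∎

## B Missing Proofs in Section 3

Let $M=\mathrm{diag}(\mu)$, and let $L$ be the Laplacian of the conductances $c$. For $g:V\to\mathbb R$,
$$g^\top Lg=\lambda\,\mathbf E\left[\frac{(g(P)-g(B))^2}{\|P-B\|_q}\right], \tag{3}$$
where the ratio is $0$ when $P=B$. Since $\mu>0$, the symmetric matrix $G=(M+L)^{-1}$ exists. We use two published results.

**Fact B.1 (Wilson, 1996; see Avena and Gaudillière, 2018).** For positive masses $\mu$ and symmetric nonnegative conductances $c$ on a finite set, the random rooted forest of Section 3 satisfies
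$$\Pr[\pi(x)=t]=G(x,t)\,\mu(t). \tag{4}$$
Equivalently, $\pi(x)$ has the law of the chain with jump rates $c(x,x')/\mu(x)$, started at $x$ and stopped at an independent exponential time of mean $1$.

**Fact B.2 (Naor et al., 2006).** Let $2\le q<\infty$. Every stationary reversible Markov chain $(Z_j)$ on a finite subset of $\ell_q$ satisfies, for all $j\ge0$,
$$\mathbf E\|Z_j-Z_0\|_q^2\le16(q-1)\,j\,\mathbf E\|Z_1-Z_0\|_q^2.$$

### B.1 Proof of Lemma 3.2

Let $A_x$ be the vertex set of the tree containing $x$. The forest distribution has product form. Conditioned on the unrooted forest, the root of each tree is therefore drawn proportionally to $\mu$. Comparing with (4) gives
$$G(x,t)=\mathbf E\left[\frac{\mathbb I[t\in A_x]}{\mu(A_x)}\right]. \tag{5}$$
Summing over the trees $A$ of the forest, we obtain
$$\Psi:=\mathbf E\sum_A\frac{\|\nu(A)\|_2^2}{\mu(A)}=\sum_{x,t}G(x,t)\langle\nu(x),\nu(t)\rangle=\sum_x\langle g(x),\nu(x)\rangle,$$
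where $g(x)=\sum_tG(x,t)\nu(t)\in\mathbb R^k$.

In each coordinate, $\nu=(M+L)g$. Thus (3) implies
$$\Psi\ge\lambda\,\mathbf E\left[\frac{\|g(P)-g(B)\|_2^2}{\|P-B\|_q}\right].$$
By (1), the bound $\|R\|_2\le\sqrt2$, and Cauchy–Schwarz,
$$\Psi=\mathbf E\langle g(P)-g(B),R\rangle\le\sqrt2\;\mathbf E\|g(P)-g(B)\|_2\le\sqrt{2\epsilon\Psi/\lambda}.$$
Hence $\Psi\le2\epsilon/\lambda$. Since $\sum_A\mu(A)=1$, another application of Cauchy–Schwarz gives $\mathbf E\sum_A\|\nu(A)\|_2\le\sqrt\Psi$. ∎

### B.2 Proof of Lemma 3.3

Choose $N>\max_x\sum_{x'}c(x,x')/\mu(x)$. The matrix $Q=I-M^{-1}L/N$ is stochastic and reversible with respect to $\mu$. In stationarity, its mean squared step is
$$\frac1N\sum_x\sum_{x'\ne x}c(x,x')\|x-x'\|_q^2\le\frac{2\lambda\epsilon}N.$$
Moreover,
$$GM=\big((N+1)I-NQ\big)^{-1}=\sum_{j\ge0}\frac1{N+1}\Big(\frac N{N+1}\Big)^jQ^j.$$
By (4), $\pi(x)$ is distributed as the result of running $Q$ from $x$ for a geometric number of steps with mean $N$. Fact B.2 gives
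$$\sum_x\mu(x)\,\mathbf E\|x-\pi(x)\|_q^2\le32(q-1)\lambda\epsilon.$$
The forest is independent of $P$, and $\Pr[P=x]\le2\mu(x)$. Therefore $\mathbf E\|P-\pi(P)\|_q^2\le64(q-1)\lambda\epsilon$, and Jensen's inequality completes the proof. ∎

### B.3 Proof of Theorem 3.1

Lemma 2.3 holds for every realization of the forest. Averaging it and using $\|\cdot\|_q\le\|\cdot\|_2$ gives
$$\mathrm{Upper}_q\le16\sqrt{(q-1)\lambda\epsilon}+\sqrt{2\epsilon/\lambda}+\epsilon.$$
At $\lambda=1/(8\sqrt{q-1})$, the right side equals $(4\sqrt2+4)(q-1)^{1/4}\sqrt\epsilon+\epsilon$. For $\epsilon\le1$, this is less than $11(q-1)^{1/4}\sqrt\epsilon$. ∎

### B.4 Proof of Corollary 3.4

We have $\mathrm{Lower}_2\le\mathrm{Lower}_q\le\epsilon$. By the strict inequality in B.3, some calibrated function $W$ of $P$ has $\mathbf E\|P-W\|_2\le11\sqrt\epsilon$. Comparing norms gives
$$\mathbf E\|P-W\|_q\le11\,k^{1/q-1/2}\sqrt\epsilon.$$
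Next put $\theta=2/q-1\in[0,1]$. Hölder's inequality gives $\|x\|_q\le\|x\|_1^\theta\|x\|_2^{1-\theta}$. With $\|P-W\|_1\le2$ and Jensen's inequality,
$$\mathbf E\|P-W\|_q\le2^\theta(11\sqrt\epsilon)^{1-\theta}\le11\,\epsilon^{1-1/q}.$$
The smaller of these two bounds is the claim. ∎

### B.5 Proof of Theorem 3.5

Fix an integer $1\le n\le k/2$ and $\rho\in(0,1]$. We use $2n$ classes $(i,\tau)\in[n]\times\{\pm1\}$ and give the others probability zero. For $\xi\in\{\pm1\}^n$, define
$$p^\xi(i,\tau)=\frac{1+\rho\,\xi_i\tau}{2n}.$$
Draw $\xi$ and the label $(I,T)$ uniformly and independently, and let $P=p^\xi$.

*First instance.* Obtain $\xi'$ from $\xi$ as follows. If $\xi_I\ne T$, flip coordinate $I$ with probability $\rho$. Otherwise change nothing. Let the features be $X=(\xi,\xi')$. For every $z\in\{\pm1\}^n$,
$$\Pr[\xi'=z,\ I=i,\ T=\tau]=\frac1{2n}\cdot2^{-(n-1)}\cdot\frac{1+\rho z_i\tau}2=2^{-n}p^z(i,\tau).$$
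So $B=p^{\xi'}$ is a calibrated function of $X$. A flip occurs with probability $\rho/2$ and changes two coordinates by $\rho/n$ each. Hence
$$\mathrm{True}_q\le\mathbf E\|P-B\|_1=\rho^2/n.$$

*Second instance.* Let $X=\xi$. Every function of $X$ is independent of the label, so the only calibrated one is the uniform distribution on the $2n$ classes. Hence
$$\mathrm{True}_q=\rho\,(2n)^{1/q-1}.$$

*Parameters.* If $q\ge2$, take $n=1$. If $q<2$, take $n=\min\{\lfloor k/2\rfloor,\lfloor1/\epsilon\rfloor\}$, which is at least $\frac13\min\{k,1/\epsilon\}$. In both cases set $\rho=\sqrt{n\epsilon}\le1$. The first distance is at most $\epsilon$. The second is $2^{1/q-1}n^{1/q-1/2}\sqrt\epsilon$, which meets the claimed bound because $1/(2\sqrt3)>1/4$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Lemma 4.2

We maintain a partition of $V$ into cells, a radius $r(x)$ for each point, and a width $\omega(D)$ for each cell. Initially the cells are singletons, and all radii and widths are zero.

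While some cell $D$ violates (c) at some point, perform the following step. Such a cell has positive cut, so $D\ne V$.

1. *Grow.* Let $\delta=\min_{x\in D,\,x'\notin D}\big(d(x,x')-r(x)-r(x')\big)$. Add $\delta$ to $\omega(D)$ and to the radius of every point of $D$.
2. *Merge.* Merge $D$ with the cell containing a minimizing $x'$, and add their widths.

Each step reduces the number of cells. The process therefore ends, and (c) holds when it does.

**Invariants.** After every growth and every merge,
$$r(x)+r(x')\le d(x,x')\quad\text{for }x,x'\text{ in different cells}, \tag{6}$$
$$d(x,x')+r(x)+r(x')\le2\omega(D)\quad\text{for }x,x'\in D. \tag{7}$$
The choice of $\delta$ preserves (6), and (6) ensures $\delta\ge0$. Growth adds $2\delta$ to both sides of (7). At a merge, the minimizing pair satisfies (6) with equality. The triangle inequality through this pair, together with (7) for the two old cells, gives (7) for their union.

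**Local width bound.** We claim that after any growth or merge, if a family $\mathcal F$ of current cells lies in a ball of radius $\sigma$, then
$$\sum_{D\in\mathcal F}\omega(D)\le\sigma/8. \tag{8}$$
Let $U$ be the union of $\mathcal F$. Let $D_j$ range over the cells grown so far that are contained in $U$, with increments $\delta_j$. The left side of (8) is $\sum_j\delta_j$.

If $\mathrm{cost}(U)=0$, then every subset of $U$ has cut zero and the sum is empty. Otherwise, each $D_j$ violated (c) at a point $x_j\in U$, and $U\subseteq\mathrm{Ball}(x_j,2\sigma)$. Thus $\mathrm{cut}(D_j)\ge8\,\mathrm{cost}(U)/\sigma$.

By (6), the total amount added to $r(x)$ while $x'$ lies in a different cell is at most $d(x,x')$. Consequently,
$$\sum_j\delta_j\,\mathrm{cut}(D_j)=\mathbf E\sum_j\delta_j\big(\mathbb I[P\in D_j,B\notin D_j]+\mathbb I[B\in D_j,P\notin D_j]\big)\le\mathrm{cost}(U).$$
These two inequalities prove (8).

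**Every cell has width at most $\sigma/8$.** Suppose this holds before a step. By (7), each cell then has diameter at most $\sigma/4$. Growth does not change the set $D$, so (8) still bounds its width by $\sigma/8$. The merged cell has width at most $\sigma/4$, and hence diameter at most $\sigma/2$. Applying (8) to it restores the bound $\sigma/8$.

**The pseudometric.** Join each two distinct final cells $D,D'$ by an edge of length
$$\min_{x\in D,\,x'\in D'}\big(d(x,x')-r(x)-r(x')\big)\ge0.$$
Let $\bar d$ be the shortest-path distance. Property (a) is immediate.

For (b), take a path $D=D_0,\dots,D_m=D'$ through distinct cells, of length at most $\sigma/2$. Fix $x\in D_0$. Chain the minimizing pairs of consecutive cells and apply (7) inside each cell. For every $x'\in D_i$, this gives
$$d(x,x')\le\frac\sigma2+2\sum_{j<i}\omega(D_j)+2\omega(D_i).$$
If $D_0,\dots,D_{i-1}$ lie in $\mathrm{Ball}(x,\sigma)$, then by (8) the right side is at most $\sigma/2+\sigma/4+\sigma/4$. By induction, every $D_i$ lies in that ball. ∎

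### C.2 Proof of Lemma 4.3

By duality of norms, the quantity to be bounded equals
$$\max_{h}\ \sum_{D,T}\kappa(D,T)\langle h_T,\nu(D)\rangle, \tag{9}$$
where each $h_T$ ranges over the unit ball of $\ell_1^k$. The objective is bilinear, and both feasible sets are compact and convex. By the minimax theorem, it suffices to find a suitable $\kappa$ for each fixed $h$.

Draw $z$ uniformly from $[-\sigma/4,\sigma/4]^k$ and define
$$\Phi_D(z)=\max_{T\in\mathcal D}\big(\langle h_T,z\rangle-\bar d(D,T)\big).$$
Let $\kappa(D,\cdot)$ be the law of the maximizer, with ties broken in a fixed order. Comparing the maximizer $T$ with the choice $D$ shows
$$\bar d(D,T)\le\langle h_T-h_D,z\rangle\le\sigma/2.$$
So $\kappa$ has the required support.

Put $w(D)=\sum_T\kappa(D,T)h_T$. The function $\Phi_D$ is a maximum of finitely many affine functions, and almost everywhere its gradient is the $h_T$ of the maximizer. Thus $w(D)=\mathbf E\,\nabla\Phi_D(z)$. Integrating over coordinate $i$ gives
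$$w_i(D)=\frac2\sigma\,\mathbf E\big[\Phi_D(\sigma/4,z_{-i})-\Phi_D(-\sigma/4,z_{-i})\big].$$
The triangle inequality gives $|\Phi_D-\Phi_{D'}|\le\bar d(D,D')$ pointwise. Therefore
$$\|w(D)-w(D')\|_\infty\le\frac4\sigma\,\bar d(D,D').$$
View $w$ as a function on $V$ that is constant on cells. By (1) and Lemma 4.2(a), the objective in (9) equals
$$\mathbf E\langle w(P)-w(B),R\rangle\le\frac4\sigma\,\mathbf E\big[d(P,B)\,\|R\|_1\big]\le\frac{8\epsilon}\sigma.\qquad∎$$

### C.3 Proof of Lemma 4.4

**Centers.** Process the points $x\in V$ in nonincreasing order of $\mathrm{cost}(\mathrm{Ball}(x,3\sigma))$. Make $x$ a center if this ball is disjoint from the corresponding balls of all earlier centers. Every $x$ then has a center $u(x)$ with
$$d(x,u(x))\le6\sigma,\qquad\mathrm{cost}(\mathrm{Ball}(x,3\sigma))\le\mathrm{cost}(\mathrm{Ball}(u(x),3\sigma)).$$
Give each center $u$ the budget $a_u=16\,\mathrm{cost}(\mathrm{Ball}(u,3\sigma))/\sigma$. The balls of the centers are disjoint, so $\sum_ua_u\le32\epsilon/\sigma$.

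Pick a point $x_T$ in each cell $T$, and define
$$S(D,u)=\sum_{T:\,u(x_T)=u}\kappa(D,T).$$
Each row of $S$ sums to $1$. By Lemma 4.3 and the triangle inequality,
$$\sum_u\Big\|\sum_DS(D,u)\,\nu(D)\Big\|_\infty\le8\epsilon/\sigma. \tag{10}$$

Suppose $S(D,u)>0$ and $x\in D$. By Lemma 4.2(b), some $T$ with $u(x_T)=u$ has $d(x,x_T)\le\sigma$. In particular, $\mathrm{Ball}(x,2\sigma)\subseteq\mathrm{Ball}(x_T,3\sigma)$. Together with (2) and Lemma 4.2(c), this gives
$$d(x,u)\le7\sigma,\qquad\|\nu(D)\|_1\le a_u. \tag{11}$$

**Rounding.** We change only the entries of $S$ that lie in $(0,1)$, which we call fractional. The support of $S$ can only shrink, so (11) remains valid.

Suppose there are $N>0$ fractional entries. A row that contains one contains at least two, so at most $N/2$ rows contain any. For a center $u$ and a coordinate $i$, define the *load* of $(u,i)$ as
$$\sum_{D:\ S(D,u)\text{ fractional}}\frac{|\nu_i(D)|}{a_u}.$$
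If $a_u=0$, all the relevant $\nu(D)$ vanish, and we take the load to be zero. By (11), the loads sum to at most $N$. Hence fewer than $N/2$ pairs have load greater than $2$.

Require that the row sums stay fixed, and that $\sum_DS(D,u)\nu_i(D)$ stay fixed for every pair with load greater than $2$. These are fewer than $N$ linear constraints on the $N$ fractional entries. Some nonzero direction preserves all of them. Move in that direction until an entry reaches $0$ or $1$, and repeat.

Loads never increase. The sum $\sum_DS(D,u)\nu_i(D)$ is unchanged until the load of $(u,i)$ is at most $2$. From then on, each remaining fractional entry has net change at most $1$, so the sum changes by at most $2a_u$.

The final matrix assigns each cell to a single center, which defines $\pi$. By (11), $d(x,\pi(x))\le7\sigma$. By (10),
$$\sum_u\|\nu(\pi^{-1}(u))\|_\infty\le\frac{8\epsilon}\sigma+2\sum_ua_u\le\frac{72\epsilon}\sigma.\qquad∎$$

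### C.4 Proof of Corollary 4.5

Let $\gamma=\min\{1/2,\,1-1/q\}$. Apply Theorem 3.5 with $k\ge\max\{2,1/\epsilon\}$. A calibration measure has the same value on both instances. Uniform consistency therefore requires
$$C_1(\epsilon^\gamma/4)^s\le C_2\,\epsilon^{s'}\qquad\text{for all }\epsilon\in(0,1].$$
Letting $\epsilon\to0$ gives $\gamma s\ge s'$. This is impossible for $q=1$. For $q>1$, it forces degree at least $1/\gamma$.

Conversely, let $q>1$. Theorem 3.1, Corollary 3.4 and Theorem 4.1 give
$$\mathrm{Lower}_q\le\mathrm{True}_q\le C_q\,\mathrm{Lower}_q^{\,\gamma},$$
with $C_q$ independent of $k$. The case $\mathrm{Lower}_q=0$ follows by letting $\epsilon\to0$, and the case $\mathrm{Lower}_q>1$ follows from $\mathrm{True}_q\le2$. So $\mathrm{Lower}_q$ is uniformly consistent with $s=1/\gamma$ and $s'=1$. ∎

### C.5 Proof of Corollary 4.6

A symmetric norm satisfies $\|x\|_\infty\le\|x\|\le\|x\|_1$. It is also monotone under weak majorization: $\|x\|\le\|x'\|$ if, for every $j$, the sum of the $j$ largest absolute entries of $x$ is at most that of $x'$. In particular, $\varphi$ is nonincreasing. We write the three distances in this norm without subscripts.

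*Necessity.* Use the two instances of B.5 with $\rho=1$. The first has $\mathrm{True}\le1/n$, and the second has $\mathrm{True}=\varphi(2n)$. Uniform consistency gives $C_1\varphi(2n)^s\le C_2n^{-s'}$ for all $n$. Hence $\varphi(n)=O(n^{-s'/s})$.

*Sufficiency.* Suppose $\varphi(n)\le Cn^{-\gamma}$, where we may assume $\gamma\le1$. Let $x$ be a nonzero difference of two distributions. Put $t=\|x\|_\infty\le1$ and $n=\lfloor2/t\rfloor\ge1/t$.

The $j$ largest absolute entries of $x$ sum to at most $\min\{jt,2\}\le\min\{2j/n,2\}$. By weak majorization,
$$\|x\|\le2\varphi(n)\le2C\,\|x\|_\infty^\gamma.$$
If $\mathrm{Lower}\le\epsilon\le1$, then also $\mathrm{Lower}_\infty\le\epsilon$. Theorem 4.1 and Jensen's inequality give $\mathrm{Upper}\le2C(65\sqrt\epsilon)^\gamma$. Treating the boundary cases as in C.4, we conclude that $\mathrm{Lower}$ is uniformly consistent. ∎
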